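# Maximum Likelihood for Sparse Markov Random Fields Is Hard Even When the Fitted Model Mixes Optimally

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $\ell_1$-regularized maximum likelihood estimation for Ising models on $p$ variables. Its difficulty is usually attributed to inference, which suggests that it should be tractable whenever Gibbs sampling mixes quickly for the fitted model. We show that this is false unless NP = RP. No polynomial-time algorithm comes within a constant per variable of the optimal objective, even when the optimal model is promised to have bounded degree, $\ell_1$-width at most $1+\eta$, and a Gibbs sampler that mixes in $O(\log p)$ sweeps from every start. It is also hard to find the graph of that model, or to recover such a model from its exact sufficient statistics. We further show that the gradient approximation error cannot be verified: it is NP-hard to distinguish such a model from one whose Gibbs gradient stays biased for exponentially many sweeps. The results hold for every $\eta>0$, while estimation and verification are both tractable at width $1-\eta$.

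## 1 INTRODUCTION

Markov random fields (MRFs) describe a joint distribution through a graph whose edges record direct interactions. A standard way to fit a sparse MRF is to maximize the $\ell_1$-penalized likelihood (Lee et al., 2006). This problem is convex, but its gradient is an expectation under the current model, and such expectations are intractable in general. Stochastic proximal gradient (SPG; Honorio, 2012; Atchadé et al., 2017) estimates them by Gibbs sampling.

Guarantees for this approach need the sampler to behave well at every parameter that the algorithm may visit. Atchadé et al. (2017) assume this. Domke (2015) enforces it by projecting onto a convex set of fast-mixing parameters. Geng et al. (2018) check it in each iteration with a bound based on Dobrushin's condition. Many models mix quickly without satisfying that condition, which leaves two questions. If the optimal model is easy to sample, can it be found efficiently? And can the gradient error be verified for all models on which Gibbs sampling works?

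Existing hardness results do not answer these questions. Roughgarden and Kearns (2013), Singh and Vishnoi (2014), Bresler et al. (2014) and Montanari (2015) reduce counting or inference to parameter estimation. Their reductions need an estimator for a whole family in which inference is hard, and give no mixing guarantee for the models on which it is called. Risteski and Vuong (2026) prove hardness of learning to sample, for models that are hard to sample even from their parameters. Bhatnagar et al. (2011) prove that convergence is hard to diagnose for Markov chains specified by arbitrary circuits.

We answer both questions negatively, for Ising models arbitrarily close to Dobrushin's condition (Section 4). To our knowledge, this is the first proof that maximum likelihood can be intractable when inference in its solution is easy. The main idea is to build data whose likelihood equations force the parameters to encode a solution of a hard satisfiability problem. The encoding also guides the Gibbs sampler to that solution. Section 5 sketches the argument, Section 6 treats structure learning, and the Supplements contain complete proofs.

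## 2 BACKGROUND

### 2.1 $\ell_1$-Regularized Ising Models

For $x\in\{\pm1\}^p$ let $\psi(x)=(x_ix_j)_{i<j}$, and let
$$\mathrm P_\theta(x)=\exp\big(\theta^\top\psi(x)-A(\theta)\big),$$
where $A$ is the log partition function. The *graph* of $\theta$ consists of the pairs with $\theta_{ij}\ne0$. The *width* of $\theta$ is $\max_i\sum_j|\theta_{ij}|$.

Given a dataset $\mathbb X$ with empirical mean $\mathbb E_{\mathbb X}$, the estimator $\hat\theta$ minimizes
$$g(\theta)=A(\theta)-\theta^\top\mathbb E_{\mathbb X}\psi+\lambda\|\theta\|_1 .\tag{1}$$
Since $A$ is strictly convex, $\hat\theta$ is the only parameter that satisfies
$$\mathbb E_{\mathbb X}[x_ix_j]-\mathbb E_\theta[x_ix_j]\ \begin{cases}=\lambda\,\mathrm{sgn}(\theta_{ij})&\text{if }\theta_{ij}\ne0,\\ \in[-\lambda,\lambda]&\text{if }\theta_{ij}=0.\end{cases}\tag{2}$$
By the case $\lambda=0$ we mean ordinary maximum likelihood on a given graph. There, $\theta$ is supported on the given edges, and (2) is imposed only on them.

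### 2.2 Gradient Approximation by Gibbs Sampling

A *sweep* of the Gibbs sampler resamples each spin once, in any fixed order. SPG replaces $\nabla A(\theta)=\mathbb E_\theta\psi$ by an average over chains run for $\tau$ sweeps. More chains reduce the variance, but do not reduce
$$\mathrm{bias}_\tau(\theta)=\max_{x^{(0)}}\big\|\mathbb E[\psi(x^{(\tau)})\mid x^{(0)}]-\mathbb E_\theta\psi\big\|_2 .$$
Building on Mitliagkas and Mackey (2017), Geng et al. (2018) give a polynomial-time computable upper bound on this quantity. Their bound decays geometrically in $\tau$ when a matrix of Dobrushin influence bounds has spectral norm below one. Their TAY strategy uses it to choose $\tau$ in each iteration.

## 3 MOTIVATION

An assumption on $\hat\theta$ alone is the natural one, since the intermediate iterates depend on the algorithm. We first state a strong assumption of this kind, and then recall what is known below Dobrushin's threshold.

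### 3.1 Setup and Assumptions

Fix $\eta\in(0,1]$. Write $x^i$ for $x$ with spin $i$ flipped, and $\mathrm{Ent}(F)=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$.

**Definition 1.** A parameter $\theta$ is *$(\eta,C)$-fast* if its graph has maximum degree at most $C$, its width is at most $1+\eta$, and every function $f$ satisfies the log-Sobolev inequality
$$\mathrm{Ent}_\theta(f^2)\le C\sum_{i=1}^p\mathbb E_\theta\big(f(x)-f(x^i)\big)^2 .\tag{3}$$

**Lemma 1.** If $\theta$ is $(\eta,C)$-fast, then from any start the law after $\tau$ sweeps is within $C'\sqrt p\,e^{-\tau/C'}$ of $\mathrm P_\theta$ in total variation, where $C'$ depends only on $C$. In particular, $\mathrm{bias}_\tau(\theta)\le1/p$ after $O(\log p)$ sweeps.

Lemma 1 is not new: Blanca and Rafid (2026) derive optimal mixing of the systematic scan from approximate tensorization of entropy. We include a short proof for completeness.

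### 3.2 The Tractable Regime

The influence of spin $j$ on spin $i$ is at most $\tanh|\theta_{ij}|$. Dobrushin's condition therefore holds on the convex set of parameters of width at most $1-\eta$. On this set, the bound of Geng et al. certifies a small bias after $O(\log p)$ sweeps.

If $\hat\theta$ lies in this set, projected stochastic subgradient descent comes within $\epsilon$ of $g(\hat\theta)$ in time polynomial in the input size and $1/\epsilon$, as in Domke (2015). The set of all fast parameters offers no such projection or certificate. We show next that the resulting difficulty is inherent.

## 4 MAIN RESULTS

An algorithm is *efficient* if it is randomized, runs in polynomial time, and succeeds with probability at least $2/3$ on every input that satisfies the stated promise.

### 4.1 Hardness of Estimation

**Theorem 1.** For every $\eta\in(0,1]$ there is $\lambda_0>0$ such that, for each $\lambda\in[0,\lambda_0]$, there are $C,c>0$ with the following property. Unless NP = RP, no efficient algorithm, given a dataset for which $\hat\theta$ is $(\eta,C)$-fast, finds a parameter $\theta$ with
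$$g(\theta)\le g(\hat\theta)+cp .$$
This holds even if the algorithm is also given the graph of $\hat\theta$.

The output $\theta$ is unrestricted. The order $p$ of the gap is the largest possible, because $g\ge0$ and $g(0)=p\log2$. By Section 3.2, the width threshold $1$ is sharp.

The same construction applies when the model is well specified and is observed through its sufficient statistics.

**Theorem 2.** For every $\eta\in(0,1]$ there are $C,c>0$ with the following property. Unless NP = RP, no efficient algorithm, given the graph and the exact edge correlations of an $(\eta,C)$-fast parameter $\theta^*$, finds $\theta$ with $\|\theta-\theta^*\|_2\le c\sqrt p$.

On fast models, the map from parameters to correlations is thus easy to approximate and hard to invert. The equivalence between counting and estimation in the works cited in Section 1 holds for whole families, but fails for individual models.

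### 4.2 Hardness of Verification

**Theorem 3.** For every $\eta\in(0,1]$ there are $C,c>0$ and a deterministic polynomial-time map from SAT instances to rational parameters $\theta$, of degree at most $C$ and width at most $1+\eta$, such that:

1. if the instance is unsatisfiable, then $\theta$ is $(\eta,C)$-fast;
2. if the instance is satisfiable, then $\mathrm{bias}_\tau(\theta)\ge c\sqrt p$ for all $\tau\le e^{cp}$.

Suppose that a valid upper bound on $\mathrm{bias}_\tau$ can be computed in polynomial time. Unless P = NP, it cannot fall below $c\sqrt p$ on all fast models within any fixed polynomial number of sweeps. Unless NP = coNP, this remains true when the bound may use a polynomial-length certificate.

## 5 PROOF SKETCH OF MAIN RESULTS

The proof builds an energy function without local minima (Section 5.1), shows that such energies mix optimally (Section 5.2), and makes the likelihood equations select this energy (Section 5.3).

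### 5.1 Hints That Vanish at the Solution

Consider a system of constraints on variables $y\in\{\pm1\}^V$. Let $\mathrm{viol}(y)$ be the number of violated constraints, and let $G_0$ join variables that share a constraint. The system is *$d$-bounded* if each variable has at most $d$ constraints and at most $d$ neighbors. It is *$\rho$-stable with solution $w$* if $\mathrm{viol}(w)=0$ and
$$\mathrm{viol}(y)\ge\rho\,|\{v:y_v\ne w_v\}|\quad\text{for all }y .$$

We use the following form of the PCP theorem. It was stated as Hypothesis 1 by Friggstad et al. (2019) and proved by Paradise (2021). Its randomness comes from Valiant and Vazirani (1986).

**Stable PCP theorem.** There are constants $d,\rho>0$ and a randomized polynomial-time reduction from SAT to $d$-bounded systems with two properties. An unsatisfiable input gives a system with $\mathrm{viol}(y)\ge\rho|V|$ for all $y$. A satisfiable input gives a $\rho$-stable system with at least inverse-polynomial probability.

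The function $\mathrm{viol}$ may have many local minima. We remove them with *hints*, which depend on a local guess $a$ for the solution.

**Lemma 2.** Given $d$ and $\rho$, there is an integer $R$ with the following property. For a $d$-bounded system, let $S_v$ be the ball of radius $R+1$ around $v$ in $G_0$. There are explicit functions $h_v(y;a)\in[0,1]$, depending only on the values of $y$ and $a$ in $S_v$, such that, with $H_w(y)=\sum_vh_v(y;w)$:

- (a) if $\mathrm{viol}(y)=0$, then $h_v(y;a)=0$ for every $v$ and $a$;
- (b) if $\mathrm{viol}(w)=0$, then $H_w(y)\ge\mathrm{viol}(y)/d$;
- (c) if the system is $\rho$-stable with solution $w$, then for every $y$, at least half of the variables $u$ with $y_u\ne w_u$ satisfy $H_w(y)-H_w(y^u)\ge1/2$.

### 5.2 From Descent to Mixing

The next lemma turns property (c) into a log-Sobolev inequality. It allows an additional random background, which will absorb the auxiliary spins of the construction.

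Let $G$ be a graph on $V$ whose closed neighborhoods $\mathcal N(v)$ have size at most $D$. Each site carries a *defect* $z_v\in\{0,\dots,Q\}$ and a *background* $\xi_v$ in a finite set with distribution $\pi_v$. Consider
$$\mu(z,\xi)\propto e^{-E(z,\xi)}\prod_v\pi_v(\xi_v),\qquad E=\sum_vE_v .$$
Assume that $E_v$ depends only on $\mathcal N(v)$ and vanishes when $z=0$ there. Assume also that $|E_v|\le K$ and $\pi_v\ge1/K$. A site $u\in\operatorname{supp}z$ is *erodible* if setting $z_u$ to $0$ lowers $E$ by at least $\Delta$. Let $|\nabla_vf|(z,\xi)$ be the largest change in $f$ caused by changing $(z_v,\xi_v)$.

**Lemma 3.** Suppose that, in every configuration, at least a fraction $\alpha>0$ of $\operatorname{supp}z$ is erodible. If $\Delta\ge\Delta_0(D,Q,\alpha)$, then $\mu(z_v\ne0)\le e^{-\Delta/2}$ for every $v$, and
$$\mathrm{Ent}_\mu(f^2)\le C(D,Q,\alpha,K)\sum_v\mathbb E_\mu|\nabla_vf|^2 .$$

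It matters that $\Delta_0$ does not depend on $K$. The proof combines a polymer representation (see Chen et al., 2021), the martingale method of Lu and Yau (1993), and a congestion bound for random descending paths.

### 5.3 Making the Likelihood Choose the Hints

The reduction does not know $w$, so it installs hints for every local guess. For a large constant $\beta$, put
$$\chi_{v,a}(y)=\mathbf 1[y=a\text{ on }S_v]+2\beta h_v(y;a).\tag{4}$$
We add auxiliary spins whose means given $y$ are proportional to $\chi_{v,a}(y)$. Suppose that each of them also feels a field equal to minus its own expectation. Summing them out leaves approximately the energy $\frac12\sum_{v,a}\mathbb E[\chi_{v,a}]\,\chi_{v,a}(y)$.

If $y$ is concentrated near $w$, Lemma 2(a) shows that $\mathbb E\chi_{v,a}$ is near $1$ for the correct guess and near $0$ for the others. The energy is then $\beta H_w$ up to bounded local terms. By Lemma 3, this energy in turn concentrates $y$ near $w$.

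Moment matching supplies the required field. We store each logical spin as a parity of the signs of several blocks of spins, as in Tseitin's encoding. Further observed spins, called sensors, are weakly coupled to the blocks. The correlation between a sensor and a block depends slightly on the mean of the parity. The coupling must therefore shift to keep that correlation at the value prescribed by the data, and many such shifts add up to the field. A fixed-point theorem gives an exact solution of (2), which must be $\hat\theta$.

Two of these ingredients have precedents. Summing out auxiliary spins to create higher-order interactions is familiar from restricted Boltzmann machines (Bresler et al., 2019). Representing a spin by the phase of a nearly critical block follows Sly (2010), Galanis et al. (2024) and Risteski and Vuong (2026).

## 6 STRUCTURE LEARNING

### 6.1 Recovering the Graph

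Often only the graph of $\hat\theta$ is wanted. This does not make the problem easier.

**Theorem 4.** For every $\eta\in(0,1]$ and $\lambda\in(0,\lambda_0]$ there are $C,c>0$ with the following property. Suppose that $\hat\theta$ is promised to be $(\eta,C)$-fast, with all nonzero entries at least $c$ in absolute value. Unless NP = RP, no efficient algorithm, given the dataset, finds a graph that differs from the graph of $\hat\theta$ in at most $cp$ edges.

Theorems 1 and 4 cover SPG and TAY with any choice of step lengths, chain lengths and initializations. Their mixing assumptions therefore cannot be replaced by mixing at the optimum while keeping a polynomial running time.

### 6.2 Generalizations and Limits

The theorems remain true if external fields are allowed, whether penalized or not. All first moments vanish in both our data and our models, so the optimal fields are zero. With unpenalized fields, the $\{0,1\}$ coding gives the same problem after rescaling $\lambda$.

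The datasets in Theorems 1 and 4 are worst-case, and the constants are large. Independent samples from a bounded-width model allow efficient parameter recovery by other estimators (Bresler, 2015; Klivans and Meka, 2017). So do moments of sufficiently high order (Jayakumar et al., 2026). Theorem 2 shows that some information beyond the sufficient statistics is needed, even for optimally mixing models.

## 7 CONCLUSION

Fast Gibbs sampling at the optimum does not make maximum likelihood tractable, and fast Gibbs sampling cannot in general be certified. Both failures begin as soon as the width exceeds Dobrushin's threshold. It remains open whether, for each fixed degree, they begin at the tree-uniqueness threshold.

# Supplements

## A Proofs

### A.1 Proof of Lemma 1

We adapt the detectability argument of Anshu et al. (2016) to Hellinger distance. Let $K_i$ be the kernel that resamples spin $i$. For a distribution $\nu$, put $a_i(\nu)=\|\sqrt\nu-\sqrt{\nu K_i}\|_2$. Then $a_i(\nu K_i)=0$.

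Hellinger distance does not increase under a kernel. If $j$ is not a neighbor of $i$, the two kernels commute, so $a_i(\nu K_j)\le a_i(\nu)$. For any $j$, the triangle inequality gives $a_i(\nu K_j)\le a_i(\nu)+2a_j(\nu)$.

Number the spins in update order, and let $\nu_0,\dots,\nu_p$ be the laws during one sweep. Put
$$d_j=\mathrm{KL}(\nu_{j-1}\|\mathrm P_\theta)-\mathrm{KL}(\nu_j\|\mathrm P_\theta)=\mathrm{KL}(\nu_{j-1}\|\nu_j)\ge a_j(\nu_{j-1})^2 .$$
The inequalities above give $a_i(\nu_p)\le2\sum_{j\sim i}\sqrt{d_j}$. Hence $\sum_ia_i(\nu_p)^2\le4C^2\sum_jd_j$.

Let $f=\sqrt{\nu_p/\mathrm P_\theta}$. Then $a_i(\nu_p)^2$ is the mean squared distance from $f$ to a function that does not depend on $x_i$. Since the width is at most $2$, it is at least a constant times $\mathbb E_\theta(f(x)-f(x^i))^2$. Thus (3) gives
$$\mathrm{KL}(\nu_p\|\mathrm P_\theta)\le C''\big(\mathrm{KL}(\nu_0\|\mathrm P_\theta)-\mathrm{KL}(\nu_p\|\mathrm P_\theta)\big).$$
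Each sweep therefore contracts the divergence by a constant factor. The divergence is initially $O(p)$, and Pinsker's inequality gives the first claim. The bias is at most $2p$ times the total variation distance. ∎

### A.2 Proof of Lemma 2

Given $y$ and $a$, let $Z=\{v:y_v\ne a_v\}$. Let $B\subseteq Z$ consist of the variables of $Z$ that occur in a constraint violated by $y$. Consider the walk on $Z$ that moves to each $G_0$-neighbor in $Z$ with probability $1/(2d)$ and otherwise stays. Its transition matrix is symmetric and positive semidefinite.

For $v\in Z$, let $h_v(y;a)$ be the probability that the walk from $v$ visits $B$ at one of the times $0,\dots,R$. For $v\notin Z$, let $h_v(y;a)=0$. This value depends only on $S_v$.

Part (a) holds because $B$ is empty when $y$ violates no constraint. For (b), take $a=w$. Every violated constraint contains a variable of $B$, and $h_v=1$ on $B$.

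For (c), take $a=w$ and let $S\subseteq Z\setminus B$. The assignment that equals $y$ on $S$ and $w$ elsewhere violates at least $\rho|S|$ constraints. Each of these meets $S$, since $w$ satisfies it. Each also meets $Z\setminus S$, since otherwise $y$ would violate it and $S$ would meet $B$. So at least $\rho|S|/d$ edges join $S$ to $Z\setminus S$.

Every subset of $Z\setminus B$ thus has conductance at least $\varphi=\rho/(2d^2)$. By the Dirichlet form of Cheeger's inequality, the transition matrix restricted to $Z\setminus B$ has norm at most $1-\varphi^2/2$. The quantity $\Psi(y)=|Z|-H_w(y)$ is the total weight of the trajectories that avoid $B$, summed over starting points. Hence
$$\Psi(y)\le(1-\varphi^2/2)^R|Z| .$$

For $u\in Z$, let $\Psi_u$ be the weight of those avoiding trajectories that visit $u$ or a neighbor of $u$. Every other avoiding trajectory keeps its weight, and still avoids $B$, when $y$ is replaced by $y^u$. Therefore
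$$H_w(y)-H_w(y^u)\ge1-\Psi_u .$$
Each trajectory is counted for at most $(R+1)(d+1)$ choices of $u$. Choose $R$ so that $(R+1)(d+1)(1-\varphi^2/2)^R\le1/4$. Then $\sum_u\Psi_u\le|Z|/4$, so $\Psi_u\le1/2$ for at least half of $Z$. ∎

### A.3 Proof of Lemma 3

Throughout this proof, "$\Delta$ large" refers to a threshold that depends only on $D,Q,\alpha$.

#### A.3.1 Tilings

Link two sites if their distance is at most $4$. A *cluster* $\gamma$ is a linked component of $\operatorname{supp}z$. Its *territory* $\bar\gamma$ is the set of sites within distance $2$ of it, so $|\bar\gamma|\le D^2|\gamma|$. Two sets have disjoint territories exactly when no link joins them.

The energy is the sum over clusters of $E(z|_\gamma,\xi)$, and this term depends on $\xi$ only in $\bar\gamma$. Applying the hypothesis to $z|_\gamma$ shows that a fraction at least $\alpha$ of each cluster is erodible. Repeated erosion gives $E(z|_\gamma,\xi)\ge\Delta|\gamma|$.

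A configuration is therefore a partition of $V$ into *tiles* of two kinds:

- a *monomer* is a site $v$ with a value $\xi_v$, and has weight $\pi_v(\xi_v)$;
- a *polymer* is a *shape* $(\gamma,z|_\gamma)$ with values of $\xi$ on $\bar\gamma$. It covers $\bar\gamma$ and has weight $\pi(\xi_{\bar\gamma})e^{-E(z|_\gamma,\xi)}$.

The probability of a tiling is proportional to the product of its weights. At most $D^2(eD^4Q)^l$ shapes with $|\gamma|=l$ cover a given site.

Let $Z_\Lambda$ be the total weight of the tilings of $\Lambda\subseteq V$. It increases with $\Lambda$. Decomposing by the tile that covers $j$ gives, for $\Delta$ large,
$$Z_{\Lambda\setminus j}\le Z_\Lambda\le Z_{\Lambda\setminus j}\Big(1+\sum_{\text{shapes covering }j}e^{-\Delta|\gamma|}\Big)\le2Z_{\Lambda\setminus j}.$$
Identify a family $\mathsf P$ of disjoint tiles with the event that the tiling contains it. If $\mathsf P'$ is a family of disjoint tiles covering $k$ further sites, then
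$$2^{-k}\,\mathrm{weight}(\mathsf P')\le\mu(\mathsf P'\mid\mathsf P)\le\mathrm{weight}(\mathsf P').\tag{5}$$
Summing the upper bound over shapes gives $\mu(z_v\ne0)\le e^{-\Delta/2}$ for $\Delta$ large.

#### A.3.2 Bounding the Entropy by Cluster Deletions

Let $\mathsf t_j$ be the tile that covers $j$, and $|\mathsf t_j|$ its number of sites. If $\mathsf t_j$ is a monomer, put $\mathcal E_j=|\nabla_jf|^2$. If it is a polymer with cluster $\gamma$, put $\mathcal E_j=(f(z,\xi)-f(z^\gamma,\xi))^2$, where $z^\gamma$ is $z$ with $\gamma$ erased. We show that
$$\mathrm{Ent}_\mu(f^2)\le C\sum_j\mathbb E\,\mathcal E_j .\tag{6}$$

Write $F(\mathsf P)=\mathbb E[f^2\mid\mathsf P]^{1/2}$, and fix a monomer $\mathsf o_j$ at each site. For $j$ not covered by $\mathsf P$ and $i\in\{0,1\}$, define
$$\mathsf R_i(\mathsf P,j)=\mathbb E\big[\,|\mathsf t_j|^i\,\big(F(\mathsf P+\mathsf t_j)-F(\mathsf P+\mathsf o_j)\big)^2\ \big|\ \mathsf P\big].$$
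Since $F(\mathsf P)$ is the conditional $L^2$ norm of $F(\mathsf P+\mathsf t_j)$, the triangle inequality gives
$$\mathbb E\big[(F(\mathsf P+\mathsf t_j)-F(\mathsf P))^2\mid\mathsf P\big]\le4\mathsf R_0(\mathsf P,j).\tag{7}$$

Define a symmetric matrix by
$$\Gamma(j,j')=12\sum_{\text{shapes covering }j,j'}|\bar\gamma|^2\,2^{|\bar\gamma|}e^{-\Delta|\gamma|}.$$
For $\Delta$ large its row sums are at most $1/2$. Then $\Gamma^*=\sum_{n\ge1}\Gamma^n$ has row and column sums at most $1$. We claim that
$$\mathsf R_i(\mathsf P,j)\le3\,\mathbb E\big[\,|\mathsf t_j|^i\mathcal E_j+(\Gamma^*\mathcal E)_j\ \big|\ \mathsf P\big],\tag{8}$$
and we prove this by induction on the number of uncovered sites.

Two families that cover the same sites leave the same conditional law on the remaining sites. For a monomer $\mathsf t$ at $j$, Minkowski's inequality therefore gives
$$(F(\mathsf P+\mathsf t)-F(\mathsf P+\mathsf o_j))^2\le\mathbb E[\mathcal E_j\mid\mathsf P+\mathsf t].$$
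So monomers contribute at most $\mathsf M=\mathbb E[\mathbf 1[\mathsf t_j\text{ is a monomer}]\,\mathcal E_j\mid\mathsf P]$ to $\mathsf R_i$.

Now let $\mathsf t$ be a polymer covering $j_1=j,j_2,\dots,j_k$, listed in an order determined by its shape. Let $\mathsf P_l$ be $\mathsf P$ together with monomers at $j_1,\dots,j_l$ that carry the same background as $\mathsf t$. Then
$$\begin{aligned}(F(\mathsf P+\mathsf t)-F(\mathsf P+\mathsf o_j))^2\le{}&3(F(\mathsf P+\mathsf t)-F(\mathsf P_k))^2+3(F(\mathsf P_1)-F(\mathsf P+\mathsf o_j))^2\\&+3k\sum_{l=2}^k(F(\mathsf P_l)-F(\mathsf P_{l-1}))^2 .\end{aligned}$$
The first square is at most $\mathbb E[\mathcal E_j\mid\mathsf P+\mathsf t]$, again by Minkowski's inequality.

For the other terms, fix the shape and the background at $j_1,\dots,j_l$. By (5), the sum of $\mu(\mathsf t\mid\mathsf P)$ over the remaining background values is at most $2^le^{-\Delta|\gamma|}\mu(\mathsf P_l\mid\mathsf P)$. The second terms thus contribute at most $\mathsf M\sum_{\text{shapes covering }j}6ke^{-\Delta|\gamma|}\le\mathsf M$.

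For the third terms, apply (7) and the induction hypothesis to $(\mathsf P_{l-1},j_l)$. The events $\mathsf P_{l-1}$ for different background values are disjoint. These terms therefore contribute at most
$$\sum_{\text{shapes covering }j}3k^22^ke^{-\Delta|\gamma|}\sum_{l=2}^k12\,\mathbb E\big[((I+\Gamma^*)\mathcal E)_{j_l}\mid\mathsf P\big]\le3\,\mathbb E[(\Gamma^*\mathcal E)_j\mid\mathsf P],$$
because $\Gamma(I+\Gamma^*)=\Gamma^*$. Adding the contributions proves (8).

Rothaus's lemma states that $\mathrm{Ent}((X+a)^2)\le\mathrm{Ent}(X^2)+2\mathbb EX^2$ for every real $a$ (Bakry et al., 2014, Lemma 5.1.4). On a finite space we also have $\mathrm{Ent}(X^2)\le\sum_{\mathsf t}\Pr(\mathsf t)X(\mathsf t)^2\log(1/\Pr(\mathsf t))$. By (5), a possible tile $\mathsf t$ has conditional probability at least $(2Ke^K)^{-|\mathsf t|}$. Hence
$$\mathrm{Ent}\big(F(\mathsf P+\mathsf t_j)^2\mid\mathsf P\big)\le C\,\mathsf R_1(\mathsf P,j).$$

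Reveal the tiling by repeatedly exposing the tile of the first uncovered site. Apply the chain rule for entropy and (8). Each tile is exposed once, so the terms $|\mathsf t_j|\mathcal E_j$ sum to $\sum_j\mathcal E_j$. Each site is used at most once, so the terms $(\Gamma^*\mathcal E)_j$ sum to at most $\sum_j\mathcal E_j$. This proves (6).

#### A.3.3 Bounding Cluster Deletions by Single-Site Changes

Fix $\xi$ and omit it from the notation. It remains to prove
$$\sum_z\mu(z)\sum_{\gamma}|\gamma|\big(f(z)-f(z^\gamma)\big)^2\le C\sum_z\mu(z)\sum_u|\nabla_uf|^2 .\tag{9}$$

Let $\gamma$ be a cluster of $z$, of size $s$. Form a random path $z^{(0)}=z,\dots,z^{(s)}=z^\gamma$ by erasing, at each step, a uniformly chosen erodible site among the remaining sites of $\gamma$. After $l$ steps these sites form a union of clusters, so at least $\alpha(s-l)$ of them are erodible. By the Cauchy–Schwarz inequality,
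$$s\big(f(z)-f(z^\gamma)\big)^2\le\sum_{l=0}^{s-1}s\,2^{l+1}\big(f(z^{(l)})-f(z^{(l+1)})\big)^2 .$$

Suppose that $z^{(l)}=z'$ and that the next step erases $u$. Then $z$ arises from $z'$ by adding a set $A$ of $l$ defects. Moreover, $\gamma$ is the cluster of $u$ in $\operatorname{supp}z'\cup A$, and it contains $A$. Call such a set $A$ *admissible*, and write $s(A)$ for the size of this cluster.

For a given $A$, there are $Q^l$ choices of defect values and $l!$ orders of erasure. Each sequence of $l+1$ erasures has probability at most
$$\prod_{i=0}^l\frac1{\alpha(s-i)}\le\Big(\frac e{\alpha s}\Big)^{l+1}.$$
If this probability is positive, then $\mu(z)\le e^{-\Delta l}\mu(z')$. After averaging over paths, the squared increment of the step $(z',u)$ therefore has total coefficient at most
$$\mu(z')\sum_{l\ge0}(2e/\alpha)^{l+1}(Qe^{-\Delta})^l\;l!\sum_{A\text{ admissible},\,|A|=l}s(A)^{-l}.\tag{10}$$

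The inner sum equals $1$ for $l=0$. For $l\ge1$, add each site outside $\operatorname{supp}z'$ independently with probability $q\le1/2$. Let $\hat A$ be the set of added sites in the cluster of $u$, and put $s_0=s(\emptyset)$. Then
$$\sum_{|A|=l}\Pr(\hat A=A)\le\Pr(\hat A\ne\emptyset)\le qD^4s_0 .\tag{11}$$
For admissible $A$ and $l/(4s(A))\le q\le l/(2s(A))$, we have
$$\Pr(\hat A=A)\ge q^l(1-q)^{D^4s(A)}\ge\Big(\frac l{4s(A)}\Big)^le^{-D^4l}.$$
Each of these ranges of $q$ lies in $(0,\min\{1/2,l/(2s_0)\}]$ and has measure $\log2$ under $dq/q$. Integrating (11) against $dq/q$ over that interval, and using $l!\le l^l$, gives
$$l!\sum_{|A|=l}s(A)^{-l}\le D^4l\,(4e^{D^4})^l .$$
Thus (10) is at most $C\mu(z')$ for $\Delta$ large. This proves (9) and the lemma. ∎

### A.4 From Logical Models to Ising Models

Fix a $d$-bounded system and $R$ as in Lemma 2. Let $G$ join variables at distance at most $3(R+1)$ in $G_0$. Its closed neighborhoods $\mathcal N(v)$ have size at most $D=(d+1)^{3(R+1)}$. Below, *bounded* means bounded independently of $|V|$.

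For $\kappa>1$, let $m(\kappa)$ be the positive root of $m=\tanh(\kappa m)$. It is continuous and strictly increasing in $\kappa$. Fix $\kappa_0\in(1+\eta/4,1+\eta/2)$ and put $m_*=m(\kappa_0)$.

#### A.4.1 Blocks and Sensors

The *logical spins* $Y=(y,\zeta)$ consist of the variables $y_v$ and some auxiliary spins $\zeta_j$. Each $v$ *owns* $y_v$, boundedly many $\zeta_j$, and boundedly many *terms*. A term owned by $v$ is a nonempty set $T$ of logical spins, drawn from $S_v$ and from the $\zeta_j$ owned by $v$. Write $Y_T=\prod_{i\in T}Y_i$.

A *block* $b$ is a clique of $M$ Ising spins, with $M$ odd and all couplings equal to $\kappa_b/M$. Let $m_b$ be the average of its spins and $r_b=\mathrm{sgn}(m_b)$. Attach four private blocks to each logical spin. Attach two shared blocks to each pair of logical spins that occur in a common term. A block is owned by the owner of one of its logical spins.

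Define $Y_i$ as the product of $r_b$ over the blocks attached to $i$. Let $\partial T$ be the set of blocks attached to exactly one element of $T$. Then $Y_T=\prod_{b\in\partial T}r_b$, and $k=|\partial T|$ is even and at least $4$.

A *gadget* $\gamma$ consists of a term $T_\gamma$, a sign $s_\gamma$, and $n_\gamma$ further Ising spins called *sensors*. It has the owner of its term. Each sensor has a pattern $\sigma\in\{\pm1\}^{\partial T_\gamma}$ with product $s_\gamma$, and all $2^{k-1}$ such patterns occur equally often. The gadget has a parameter $t_\gamma\in\mathbb R^{\partial T_\gamma}$. A sensor with pattern $\sigma$ has coupling $\sigma_bt_{\gamma,b}/(Mm_*)$ with every spin of each block $b\in\partial T_\gamma$. There are no other couplings, and this defines $\theta$.

Summing out the sensors of $\gamma$ multiplies the weight of the blocks by a constant times $\exp(n_\gamma L_\gamma(t_\gamma;m/m_*))$, where
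$$L_\gamma(t;r)=\operatorname{avg}_\sigma\log\cosh\sum_{b\in\partial T_\gamma}t_b\sigma_br_b .$$
When $r$ is the vector of block signs,
$$L_\gamma(t;r)=L_0(t)+s_\gamma Y_{T_\gamma}L_1(t).\tag{12}$$
Here $L_0(t)=\mathbb E\log\cosh(t^\top\sigma)$ and $L_1(t)=\mathbb E[\prod_b\sigma_b\cdot\log\cosh(t^\top\sigma)]$, with $\sigma$ uniform on all of $\{\pm1\}^k$. We call $J_\gamma=n_\gamma s_\gamma L_1(t_\gamma)$ the *strength* of the gadget.

**Symmetry.** Let $\mathcal G$ be the group of block flips that preserve every $Y_i$. Such a flip, combined with the corresponding permutation of sensor patterns, preserves $\mathrm P_\theta$. A product of block signs is invariant under $\mathcal G$ exactly when its index set is $\partial U$ for some set $U$ of logical spins.

Suppose that $\partial U\subseteq\partial T$ for a term $T$. The private blocks force $U\subseteq T$, and the shared blocks then force $U\in\{\emptyset,T\}$. By duality, the restriction of $\mathcal G$ to $\partial T$ contains every even flip. So $\mathcal G$ is transitive on the patterns of each gadget. Spins within a block are also exchangeable. Hence, for a sensor $i$ of $\gamma$ with pattern $\sigma$ and a spin $i'$ in a block $b\in\partial T_\gamma$,
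$$\mathbb E_\theta[x_ix_{i'}]=\sigma_bm_*\,\mathbb E_\theta\,\partial_{t_b}L_\gamma(t_\gamma;m/m_*).\tag{13}$$
Spins in different blocks have correlation zero, since no set $\partial U$ has size two.

#### A.4.2 Fixed Interactions and Feedback

Fix an even $k\ge4$, and put $F_u=\nabla L_0+u\nabla L_1$ for $u\in[-1,1]$.

**Lemma 4.** On a fixed neighborhood of $0$, the map $F_u$ has an inverse that is smooth jointly with $u$. For small $\varepsilon>0$, the vector $t(u)=F_u^{-1}(\varepsilon\mathbf 1)$ equals $\varepsilon\mathbf 1+O(\varepsilon^3)$. The following hold uniformly in $u$, with gadget sizes that do not depend on $u$.

- (a) For every fixed real $J$, there is a gadget of strength $J+O(\varepsilon^2)$, both at $t(u)$ and at $\varepsilon\mathbf 1$.
- (b) There are two gadgets, with signs $s=\pm1$ and parameters $t(su)$, whose strengths sum to $-u+O(\varepsilon^2)$.

*Proof.* We have $L_0(t)=\|t\|^2/2+O(\|t\|^4)$. The analytic function $L_1$ is odd in each coordinate, so
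$$L_1(t)=\big(c_k+O(\|t\|^2)\big)\prod_bt_b,\qquad c_k=(\log\cosh)^{(k)}(0).$$
The constant $c_k$ is nonzero, since up to sign it is a tangent number. The Jacobian of $F_u$ is thus $I+O(\|t\|^2)$, and the inverse function theorem gives the first claims.

For (a), the value of $L_1$ at either point is $c_k\varepsilon^k(1+O(\varepsilon^2))$. Choose $s$ with $sc_kJ\ge0$, and let $n$ be the least multiple of $2^{k-1}$ exceeding $|J|/(|c_k|\varepsilon^k)$.

For (b), differentiating $F_u(t(u))=\varepsilon\mathbf 1$ gives
$$\frac d{du}L_1(t(u))=-\nabla L_1^\top(\nabla F_u)^{-1}\nabla L_1=-kc_k^2\varepsilon^{2k-2}\big(1+O(\varepsilon^2)\big).$$
Let both sizes equal the least multiple $n$ of $2^{k-1}$ exceeding $1/(2kc_k^2\varepsilon^{2k-2})$. The total strength is $n(L_1(t(u))-L_1(t(-u)))=-u+O(\varepsilon^2)$. ∎

#### A.4.3 Realizing a Logical Model

Suppose that the gadget sizes are fixed and bounded, and that $\|t_\gamma\|_1\le m_*$ for all $\gamma$. Let $\nu(Y)\propto\exp\sum_vW_v(Y)$ be a target distribution, where $W_v$ depends only on $S_v$ and on the $\zeta_j$ owned by $v$. Assume that, for some $\delta\le1/10$,
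$$\Big|\sum_{\gamma\text{ owned by }v}J_\gamma Y_{T_\gamma}-W_v(Y)\Big|\le\delta/2\quad\text{for all }v,Y.\tag{14}$$

Set aside one private block of each logical spin, and call the other block signs *free*. The vector $r$ is in bijection with $Y$ together with the free signs. A *normalized block* is a block multiplied by its sign.

Under the *reference measure*, $Y$ has law $\nu$ and the free signs are uniform. Each normalized block has the law of an isolated clique (the Curie–Weiss law) conditioned on $m_b>0$. All these objects are independent. The marginal of $\mathrm P_\theta$ on the blocks is proportional to the reference measure times $\exp\sum_v\phi_v$, where
$$\phi_v=\sum_{\gamma\text{ owned by }v}n_\gamma L_\gamma(t_\gamma;m/m_*)-W_v(Y).$$
We have $|\phi_v|\le K_1$ for a constant $K_1$ that does not depend on $M$.

Let $\delta_1>0$ be a further tolerance. Call a block *typical* if $\big||m_b|/m_*-1\big|\le\delta_2$. Choose $\delta_2$ with $m_*(1+\delta_2)<1$, and so small that the following holds. Whenever all blocks read by the gadgets of $v$ are typical, $|\phi_v|\le\delta$, and each of these gadgets satisfies
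$$\|\nabla_tL_\gamma(t_\gamma;r)-\nabla_tL_\gamma(t_\gamma;m/m_*)\|_\infty\le\delta_1/2 .$$
Next choose $\kappa_-<\kappa_0<\kappa_+$ in $(1+\eta/4,1+\eta/2)$ with $|m(\kappa_\pm)/m_*-1|\le\delta_2/2$. We require $\kappa_b\in[\kappa_-,\kappa_+]$. The block size $M$ is chosen last.

By Stirling's formula, $|m_b|\to m(\kappa_b)$ in probability under the Curie–Weiss law as $M\to\infty$, uniformly in $\kappa_b$. Given its sign and all other blocks, a block under $\mathrm P_\theta$ has its reference law reweighted by a factor that is bounded above and below independently of $M$. The same convergence therefore holds under $\mathrm P_\theta(\cdot\mid r)$, uniformly in $r$, in the parameters, and in $|V|$. For large $M$ we obtain
$$\big\|\mathbb E_\theta\big[\nabla_tL_\gamma(t_\gamma;r)-\nabla_tL_\gamma(t_\gamma;m/m_*)\ \big|\ r\big]\big\|_\infty<\delta_1 .\tag{15}$$

The absolute couplings at a sensor sum to at most $1$, and those at a block spin sum to at most $\kappa_++O(1/M)$. So $\theta$ has width at most $1+\eta$ for large $M$. Its degree is bounded, and $p=\Theta(|V|)$.

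**Lemma 5.** Let the system be $\rho$-stable with solution $w$. In addition to the conditions above, assume the following.

- Under $\nu$, the $\zeta_j$ are independent given $y$. The conditional law of a $\zeta_j$ owned by $v$ depends only on $S_v$ and gives each sign probability at least $1/4$.
- $\nu(y)\propto\exp\sum_vU_v(y)$, where $U_v$ depends only on $S_v$ and $|U_v+\beta h_v(\cdot\,;w)|\le2^{D+2}$.

Let $\beta$ be large in terms of $D$, let $\delta$ be small in terms of $\beta$ and $D$, and let $M$ be large. Then $\theta$ is $(\eta,C)$-fast with bounded $C$, and
$$\mathrm P_\theta(y_v\ne w_v)\le e^{-\beta/8},\qquad\big|\mathbb E_\theta\zeta_j-\mathbb E_\theta\,\mathbb E_\nu[\zeta_j\mid y]\big|\le2\delta .\tag{16}$$

*Proof.* We write $\mathrm P_\theta$ as the image of a measure covered by Lemma 3. The background $\xi_v$ consists of the following independent variables, for the objects owned by $v$:

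- the free signs;
- for each $\zeta_j$ and each assignment on $S_v$, a sample from the corresponding conditional law under $\nu$;
- two samples of the tuple of normalized blocks from the reference law, one conditioned on all of them being typical and one conditioned on the complement;
- for each sensor and each configuration of its neighbors, a sample from its conditional law.

The defect $z_v$ has three bits, so $Q=7$. The first bit is $z_v^1=\mathbf 1[y_v\ne w_v]$. The second bit $z_v^2$ selects the second sample of blocks. Its reference probability $q_v$ is positive and tends to zero as $M\to\infty$.

These bits and $\xi$ determine the Ising configuration. We successively read off $y$, $\zeta$, the remaining signs, the blocks, and the sensors. Both $\phi_v$ and the Ising spins owned by $v$ depend only on the sites in $\mathcal N(v)$.

The third bit represents $e^{\phi_v}$, in the manner of Edwards and Sokal (1988), through a weight $\Omega_v(z_v^3)$. If $z^2=0$ on $\mathcal N(v)$, put
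$$\Omega_v(0)=1,\qquad\Omega_v(1)=e^{\phi_v+2\delta}-1\in[\delta,4\delta].$$
Otherwise put $\Omega_v(0)=\Omega_v(1)=e^{\phi_v+2\delta}/2$. Define
$$E_v=U_v(w)-U_v(y)+z_v^2\log\frac{1-q_v}{q_v}-\log\Omega_v(z_v^3).$$
Then $E_v$ depends only on $\mathcal N(v)$ and vanishes when $z=0$ there. Summing over $z^3$ shows that the image of the resulting measure $\mu$ is $\mathrm P_\theta$.

We check erosion with $\Delta=\beta/4$. If $z_u^2=1$, erasing $u$ gains $\log((1-q_u)/q_u)$. All other changes are bounded independently of $M$, so $u$ is erodible for large $M$.

Now suppose that $z^2=0$ within distance $2$ of $u$. Erasing $u$ changes at most $D$ of the terms $\log\Omega_v$ with $v\ne u$, each by at most $\log4$. There are two cases in which $u$ is erodible.

- If $z_u^3=1$, the gain is at least $\log(1/(4\delta))-D(\beta+2^{D+3}+\log4)$. This exceeds $\beta/4$ for small $\delta$.
- If $u$ is one of the variables in Lemma 2(c), the gain is at least $\beta/2-D(2^{D+3}+\log4)$. This exceeds $\beta/4$ for large $\beta$.

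The sites with $z^2=1$, those with $z^3=1$, and those in Lemma 2(c) together make up at least half of $\operatorname{supp}z$. Each of them is within distance $2$ of an erodible site. So Lemma 3 applies with $\alpha=1/(2D^2)$, and gives the first bound in (16). Its constant $K$ is bounded once $M$ is fixed.

Changing $(z_v,\xi_v)$ changes only the Ising spins in a fixed set $A_v$ of bounded size. Each spin lies in boundedly many of these sets. Lemma 3 therefore gives
$$\mathrm{Ent}_\theta(f^2)\le C\sum_v\mathbb E_\theta\max_{x'=x\text{ off }A_v}(f(x)-f(x'))^2 .$$
Join $x$ to $x'$ by single flips in $A_v$. Configurations that agree off $A_v$ have bounded probability ratios, so (3) follows.

Finally, let $v$ own $\zeta_j$. Condition on the other logical spins, the free signs, and the normalized blocks. Among the functions $\phi_{v'}$, only $\phi_v$ depends on $\zeta_j$. So the conditional law of $\zeta_j$ is proportional to $\nu(\zeta_j\mid y)e^{\phi_v}$. If the relevant blocks are typical, the factor $e^{\phi_v}$ changes the mean by at most $\delta$. They are typical with probability tending to one as $M\to\infty$, which gives the second bound in (16). ∎

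### A.5 Proof of Theorems 1 and 2

Take a system produced by the stable PCP theorem. The graph and the data that we construct depend only on this system. In the analysis we assume that it is $\rho$-stable with solution $w$. The constants are chosen in the order
$$R,\ D,\ \beta,\ N,\ \lambda_0,\ \lambda,\ m_*,\ \delta,\ \varepsilon,\ \delta_1,\ \delta_2,\ \kappa_\pm,\ M .$$
There are finitely many local types of constraints, so all constants and gadget sizes can be built into the reduction.

#### A.5.1 The Logical Model

Choose $\beta\ge4$ large enough for Lemma 5 and for $(1+2\beta)De^{-\beta/8}\le1/(2\beta)$. For each $v$ and each $a\in\{\pm1\}^{S_v}$, create $N^2$ auxiliary spins $\zeta_j$ owned by $v$. For these spins write $\chi_j=\chi_{v,a}$, as in (4). By Lemma 2(a),
$$\chi_j(w)=\mathbf 1[a=w\text{ on }S_v].$$
The terms owned by $v$ are the nonempty subsets of $S_v\cup\{j\}$, for each $j$ owned by $v$. Let $\bar k$ be a constant upper bound on $|\partial T|$ over all terms.

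Consider the distributions
$$\nu_u(y,\zeta)\propto\prod_j\Big(1+\frac{\zeta_j\chi_j(y)}N\Big)e^{-u_j\zeta_j},\qquad u_j\in I_j=\Big[\frac{\chi_j(w)-1/\beta}{2N},\frac{\chi_j(w)+1/\beta}{2N}\Big].$$
Summing over $\zeta$ gives $\nu_u(y)\propto\exp\sum_vU_v(y)$ with
$$U_v(y)=\sum_{j\text{ owned by }v}\log\Big(1-\frac{\chi_j(y)\tanh u_j}N\Big)=-\sum_{j\text{ owned by }v}\frac{u_j\chi_j(y)}N+O(2^D\beta^2/N^2).$$
The last sum is within $2^D(1+2\beta)/(2\beta)$ of $\chi_{v,w}(y)/2$, which is within $1/2$ of $\beta h_v(y;w)$. Also,
$$\mathbb E_{\nu_u}[\zeta_j\mid y]=\chi_j(y)/N-u_j+O(\beta^3/N^3).\tag{17}$$
Choose $N$ so large that every $\nu_u$ satisfies both assumptions of Lemma 5 and the error in (17) is at most $1/(8\beta N)$. Choose $\delta\le1/(16\beta N)$ small enough for that lemma.

Expand each function $\log(1+\zeta_j\chi_j(y)/N)$ in the monomials $Y_T$. For each nonconstant monomial, install a *fixed gadget* from Lemma 4(a) whose target strength is its coefficient. For each $j$, install a *feedback pair* from Lemma 4(b) on the term $\{j\}$. Let $W_v$ be the sum, over $j$ owned by $v$, of these nonconstant monomials and of $-u_j\zeta_j$.

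#### A.5.2 The Data

Put $\lambda_0=m(1+\eta/4)^2/(16\bar k)$, and let $\lambda\in[0,\lambda_0]$. Choose $\kappa_0$ so that $\mu_1=\sqrt{m_*^2+\lambda}$ is a dyadic rational. It is less than $1$. Choose $\varepsilon$ so that $\mu_2=(\lambda+m_*\varepsilon)/\mu_1$ is dyadic. This allows arbitrarily small $\varepsilon>0$.

Consider the following distribution on the Ising spins. Draw independent uniform signs $\tilde r_b$. Given these, draw all spins independently. A spin in block $b$ has mean $\mu_1\tilde r_b$, and a sensor with pattern $\sigma$ has mean $\mu_2\sum_b\sigma_b\tilde r_b$. These means lie in $[-1,1]$ for small $\varepsilon$. The edge correlations are
$$m_*^2+\lambda\quad\text{within a block},\qquad\sigma_b(m_*\varepsilon+\lambda)\quad\text{between a sensor and block }b.\tag{18}$$

All other pair correlations vanish, except those between two sensors. The latter are at most $\bar k\mu_2^2$ in absolute value. If $\lambda>0$ and $\varepsilon\le\lambda$, this is at most $4\bar k\lambda^2/m_*^2\le\lambda/4$.

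Each spin is a function of a bounded number $B$ of uniform bits. Replace these bits by a $2B$-wise independent sample space of polynomial size (Alon et al., 1986). Listing that space gives a dataset $\mathbb X$ with exactly the same first and second moments.

#### A.5.3 Solving the Likelihood Equations

Consider the box with the following coordinates:

- $u_\gamma\in[-1,1]$ for each fixed gadget;
- $u_j\in I_j$ for each feedback pair, used as $u_\gamma$ by both of its gadgets;
- $\omega_\gamma\in[-\delta_1,\delta_1]^{\partial T_\gamma}$ for each gadget;
- $\kappa_b\in[\kappa_-,\kappa_+]$ for each block.

A point of the box defines $\theta$ continuously through
$$t_\gamma=F_{s_\gamma u_\gamma}^{-1}(\varepsilon\mathbf 1+\omega_\gamma).$$
Take $\varepsilon$ small and then $\delta_1$ small. By Lemma 4, every fixed gadget and every feedback pair then has strength as close to its target as we wish, throughout the box. In particular, (14) holds for $\nu_u$, and each feedback pair has strength within $\delta$ of $-u_j$. We may also assume that all entries of $t_\gamma$ lie in $(0,2\varepsilon)$. So Lemma 5 applies at every point of the box.

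Define a continuous vector field on the box, with components
$$u_\gamma-\mathbb E_\theta Y_{T_\gamma},\qquad\omega_\gamma-\mathbb E_\theta\big[\nabla_tL_\gamma(t_\gamma;r)-\nabla_tL_\gamma(t_\gamma;m/m_*)\big],\qquad\mathbb E_\theta[x_ix_{i'}]-m_*^2 .$$
In the last expression, $i\ne i'$ lie in block $b$. We claim that each component is nonpositive on its lower face and nonnegative on its upper face.

For the coordinate $u_\gamma$ of a fixed gadget, this holds because $|Y_T|=1$. For $\omega_\gamma$ it follows from (15). For $\kappa_b=\kappa_\pm$, the within-block correlation tends to $m(\kappa_\pm)^2$ as $M\to\infty$, so the claim holds for large $M$.

For a feedback pair, (16) and the choice of $\beta$ give $|\mathbb E_\theta\chi_j-\chi_j(w)|\le1/(2\beta)$. Together with (16) and (17), this yields
$$\Big|u_j-\mathbb E_\theta\zeta_j-\Big(2u_j-\frac{\chi_j(w)}N\Big)\Big|\le\frac3{4\beta N}.$$
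The expression in parentheses equals $\pm1/(\beta N)$ at the endpoints of $I_j$. This proves the claim.

The Poincaré–Miranda theorem states that a continuous vector field on a box with these sign conditions has a zero. At a zero, the within-block correlations equal $m_*^2$. By (12),
$$\mathbb E_\theta\nabla_tL_\gamma(t_\gamma;m/m_*)=F_{s_\gamma u_\gamma}(t_\gamma)-\omega_\gamma=\varepsilon\mathbf 1 .$$
By (13), the sensor edges then have correlations $\sigma_bm_*\varepsilon$. Comparing with (18) proves (2) on every edge.

If $\lambda>0$, we must also check the other pairs. Spins in different blocks are uncorrelated under $\mathrm P_\theta$. Any correlation involving a sensor is at most $2\bar k\varepsilon/m_*$ in absolute value, since this bounds the conditional mean of the sensor. For small $\varepsilon$ this is at most $\lambda/4$. Hence
$$\big|\mathbb E_{\mathbb X}[x_ix_{i'}]-\mathbb E_\theta[x_ix_{i'}]\big|\le\lambda/2\quad\text{on all non-edges}.\tag{19}$$
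Thus $\theta$ satisfies (2), and so $\theta=\hat\theta$. It is $(\eta,C)$-fast by Lemma 5, and its graph is known to the reduction.

#### A.5.4 Decoding

Under $\hat\theta$, a feedback pair for the correct guess $a=w|_{S_v}$ has strength at most $-(1-1/\beta)/(2N)+\delta$. A pair for any other guess has strength at least $-1/(2\beta N)-\delta$. These bounds differ by at least $1/(8N)$.

Given any $\theta$, we decode as follows. For each $v$ and $a$, read the parameters of one feedback pair from the couplings of its sensors, and compute its strength. Select the guess $a$ with the lowest strength and output $a_v$. By continuity, there is a constant $\delta_3>0$ such that the output is $w_v$ unless $v$ owns a *bad* sensor. A sensor is bad if one of its couplings differs from that of $\hat\theta$ by at least $\delta_3$.

Suppose that $g(\theta)\le g(\hat\theta)+cp$. Let $\theta'$ be the restriction of $\theta$ to the graph of $\hat\theta$. By (2) and (19),
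$$\begin{aligned}g(\theta)-g(\hat\theta)&=\mathrm{KL}(\mathrm P_{\hat\theta}\|\mathrm P_\theta)+\lambda\|\theta\|_1-\theta^\top(\mathbb E_{\mathbb X}\psi-\mathbb E_{\hat\theta}\psi)\\&\ge\mathrm{KL}(\mathrm P_{\hat\theta}\|\mathrm P_\theta)+\tfrac\lambda2\|\theta-\theta'\|_1 .\end{aligned}$$
Replacing $\theta$ by $\theta'$ changes the divergence by at most $2\|\theta-\theta'\|_1$. So $\mathrm{KL}(\mathrm P_{\hat\theta}\|\mathrm P_{\theta'})=O(cp)$. The same bound holds for $\lambda=0$, where $\theta'=\theta$.

In both of these models, the sensors are independent given the blocks. The divergence is therefore at least the sum of the expected conditional divergences of the sensors. For a bad sensor, some configuration of its neighbors makes the two local fields differ by at least $\delta_3$. This configuration has probability bounded below, and the local field under $\hat\theta$ is bounded. So each bad sensor contributes at least a positive constant, and there are $O(cp)$ bad sensors.

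For small $c$, the decoded assignment thus differs from $w$ in fewer than $\rho|V|/d$ variables. It then violates fewer than $\rho|V|$ constraints.

Now run a supposed efficient algorithm on $\mathbb X$, stopping it at its time bound. Decode its output, and accept if fewer than $\rho|V|$ constraints are violated. An unsatisfiable input is never accepted. A satisfiable input is accepted with inverse-polynomial probability. Repetition gives NP = RP, which proves Theorem 1.

For Theorem 2, take $\lambda=0$ and $\theta^*=\hat\theta$. Its exact edge correlations are the dyadic numbers (18). If $\|\theta-\theta^*\|_2\le c\sqrt p$, there are at most $c^2p/\delta_3^2$ bad sensors, and the same decoding applies. ∎

### A.6 Proof of Theorem 3

The PCP theorem gives a deterministic reduction from SAT to 3CNF formulas on $n$ variables, each occurring at most $d'$ times (Arora et al., 1998; Papadimitriou and Yannakakis, 1991). A satisfiable input gives a satisfiable formula. For an unsatisfiable input, every assignment violates at least $\rho'n$ clauses. Here $d'$ and $\rho'$ are positive constants, and we may assume that $n$ is large.

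Place on $\{1,\dots,n\}$ an explicit bounded-degree multigraph with edge expansion at least $1$. Give each index $i$ a value and a switch $o_i\in\{\pm1\}$, where $+1$ means *on*. Impose three kinds of constraints:

- neighboring switches agree;
- an index that is off has value $-1$;
- each clause is satisfied or contains an index that is off.

This system has $|V|=2n$ and is $d$-bounded for a constant $d$. The all-minus assignment $w$ satisfies it.

Suppose that $l$ indices are on, and that $l'$ indices are off with value $+1$. The distance to $w$ is at most $2l+l'$, and $\mathrm{viol}\ge\min(l,n-l)+l'$. For an unsatisfiable input we also have $\mathrm{viol}\ge\rho'n-d'(n-l)$. In that case, the two bounds show that the system is $\rho$-stable for a constant $\rho>0$.

Apply Section A.4 with no auxiliary spins and with $\nu(y)\propto e^{-\beta H_w(y)}$. This distribution is explicit, since $w$ is known. Use a gadget from Lemma 4(a), with $t_\gamma=\varepsilon\mathbf 1$, for every nonempty subset of every $S_v$. Put $\kappa_b=\kappa_0$, and take $\kappa_0$ and $\varepsilon/m_*$ rational. Choose $\delta_1$ to be at most one tenth of every $|\partial_{t_b}L_1(\varepsilon\mathbf 1)|$. For an unsatisfiable input, Lemma 5 shows that $\theta$ is fast.

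**A bottleneck.** Now let the input be satisfiable. With $z^2$ and $q_v$ as in the proof of Lemma 5,
$$\Big|\sum_v\phi_v\Big|\le\delta|V|+K_1D\sum_vz_v^2 .$$
Given $y$, the reference expectation of $\exp\sum_v\phi_v$ therefore lies between $e^{-\delta|V|}\prod_v(1-q_v)$ and $e^{\delta|V|}\prod_v(1+q_ve^{K_1D})$. For large $M$, it follows that $\mathrm P_\theta(y)$ is proportional to $e^{-\beta H_w(y)}$ times a factor in $[e^{-|V|},e^{|V|}]$.

Let $\mathcal A_-$, $\mathcal A_0$ and $\mathcal A_+$ be the events $l<n/3$, $n/3\le l\le2n/3$ and $l>2n/3$. Both $\mathcal A_-$ and $\mathcal A_+$ contain a satisfying assignment, at which $H_w=0$. On $\mathcal A_0$, Lemma 2(b) gives $H_w\ge n/(3d)$. Hence, for large $\beta$,
$$\mathrm P_\theta(\mathcal A_0)\le(2e^2)^{2n}e^{-\beta n/(3d)}\,\mathrm P_\theta(\mathcal A_\pm)\le e^{-n}\,\mathrm P_\theta(\mathcal A_\pm).$$

Start the sampler from $\mathrm P_\theta(\cdot\mid\mathcal A_\pm)$. Its law is at all times bounded pointwise by $\mathrm P_\theta/\mathrm P_\theta(\mathcal A_\pm)$. One update changes at most two logical spins, so the chain must visit $\mathcal A_0$ in order to leave $\mathcal A_\pm$. It does so within $\tau$ sweeps with probability at most $\tau pe^{-n}$. By the pointwise bound, its law is then within $\tau pe^{-n}$ of its initial law in total variation.

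**The two sides have different gradients.** For each $i$, take a gadget $\gamma$ with term $\{o_i\}$ and a block $b$ that it reads. Let $X_i$ be the average of $\sigma_bx_jx_{j'}/m_*$ over its sensors $j$ and the spins $j'$ of $b$. By (12) and (15),
$$\big|\mathbb E_\theta[X_i\mid r]-\partial_{t_b}L_0-s_\gamma o_i\,\partial_{t_b}L_1\big|\le\delta_1 ,$$
where the derivatives are taken at $\varepsilon\mathbf 1$.

Let $X$ be the average over $i$ of $X_i/(s_\gamma\partial_{t_b}L_1)$. It is a linear function of $\psi$ whose coefficient vector has norm $O(n^{-1/2})$. The average switch exceeds $1/3$ on $\mathcal A_+$ and is below $-1/3$ on $\mathcal A_-$. Therefore
$$\mathbb E_\theta[X\mid\mathcal A_+]-\mathbb E_\theta[X\mid\mathcal A_-]\ge2/3-1/5 .$$

So the two conditional means of $\psi$ are at distance $\Omega(\sqrt p)$, and one of them is at distance $\Omega(\sqrt p)$ from $\mathbb E_\theta\psi$. For $\tau\le e^{n/2}$, the chain started on that side has bias $\Omega(\sqrt p)$. By convexity, so does the chain from some deterministic start. Since $p=\Theta(n)$, the theorem follows. ∎

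### A.7 Proof of Theorem 4

We modify Section A.5 by adding, for each $v$, a *probe gadget* with term $\{v\}$, sign $+1$, and $2^{k-1}$ sensors. This term is already present, so the blocks do not change. We also require $\delta_1\le\varepsilon^{\bar k+1}$.

Choose $\varepsilon'\in(0,\delta_1]$ so that $(\lambda+m_*\varepsilon')/\mu_1$ is dyadic. In the data, use this number in place of $\mu_2$ for the first block of each probe. Put $\mathbf e=(\varepsilon',\varepsilon,\dots,\varepsilon)$.

Give each probe coordinates $u\in[-1,1]$ and $\omega$, as for a fixed gadget. Define its parameter $t$ as the minimizer of
$$L_0(t)+uL_1(t)-(\mathbf e+\omega)^\top t\quad\text{subject to }t_1\ge0,$$
within a fixed small ball on which the Hessian lies between $I/2$ and $2I$. The minimizer is continuous in $(u,\omega)$ and has norm $O(\varepsilon)$. Its other entries are $\varepsilon+O(\varepsilon^3)$. The probe has strength $O(\varepsilon^k)$, so (14) still holds for small $\varepsilon$.

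The vector field of Section A.5.3 again has a zero. At this zero, $\mathbb E_\theta\nabla_tL_\gamma(t;m/m_*)=F_u(t)-\omega$. This vector agrees with $\mathbf e$ in every coordinate with $t_b>0$. If $t_1=0$, its first coordinate is at least $\varepsilon'$ and is $O(\varepsilon)$. In both cases, (2) holds on the pairs of the probe. The other pairs are treated as before. So the zero is $\hat\theta$, and it is fast.

Let $t^\circ$ be the minimizer on the face $t_1=0$. Since $L_0$ is even in $t_1$, the derivative of the objective in the direction $t_1$ at $t^\circ$ is
$$u\,\partial_{t_1}L_1(t^\circ)-\varepsilon'-\omega_1=uc_k\varepsilon^{k-1}+O(\varepsilon^{k+1}).$$
By (16), $u=\mathbb E_{\hat\theta}y_v$ has sign $w_v$ and absolute value at least $1/2$. If $c_kw_v>0$, the derivative is positive, and $t_1=0$. If $c_kw_v<0$, the derivative is negative, and the Hessian bound gives $t_1=\Omega(\varepsilon^{k-1})$.

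Thus all nonzero entries of $\hat\theta$ are bounded away from zero. Moreover, one designated pair in the probe of $v$ is an edge exactly when $c_kw_v<0$. A graph with at most $cp$ errors therefore determines $w$ on all but $cp$ variables. For small $c$, the acceptance test of Section A.5.4 gives NP = RP. ∎
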